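\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\MT}{{\mathcal{M}_T}}
\newcommand{\Mnull}{{\mathcal{M}_{\emptyset}}}
\newcommand{\J}{\mathcal{J}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\BF}{\mathsf{BF}}

\title{A Short Proof of Model Selection Consistency for\\
Mixtures of $g$-Priors in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of $g$-priors are a common default for variable selection in
generalized linear models. Li and Clyde determined when the robust,
intrinsic, confluent hypergeometric, and local empirical Bayes versions
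select the true model in large samples. We give a short, self-contained
proof of their theorem. A two-sided bound on the marginal likelihood,
uniform in $g$, reduces every case to the size of the function
$u^{k/2}e^{-xu}$ at $u=1/(1+g)$. No special functions, limit distributions
of test statistics, or limits of misspecified estimators are needed. The
proof allows non-canonical links and non-concave log likelihoods, and it
covers the exact Bayes factors as well as their closed form approximations.
\end{abstract}

\section{Introduction}

A default prior for variable selection should identify the true model when
data are abundant. For the $g$-prior of \citet{Zellner1986}, whether this
happens depends on the treatment of $g$. In normal linear models,
\citet{Fernandez2001} studied deterministic choices and \citet{Liang2008}
studied mixtures and empirical Bayes estimates, while
\citet[Result~5]{Bayarri2012} singled out the condition
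$\E(1+g)^{-k/2}\to0$ for models with $k\ge1$ predictors.

For generalized linear models (GLMs), \citet{Wu2016} treated the
Zellner--Siow and hyper-$g/n$ mixtures of a $g$-prior built on the null
model. \citet{LiClyde2018} built the prior on the observed information of
each model, and their Theorem~1 settles consistency for four treatments
of $g$. Its proof has eight lemmas, including one for each treatment. These
draw on asymptotic normality of maximum likelihood estimators (MLEs),
convergence of MLEs in misspecified models, non-central $\chi^2$
approximations, and three asymptotic expansions of the function ${}_1F_1$.
More recently, \citet{RossellRubio2023} obtained Bayes factor rates for
concave log likelihoods through asymptotic normality and Laplace
approximation, and \citet{Chen2026} proved consistency for an observed
information $g$-prior in survival models.

In this article we prove the theorem of Li and Clyde from two elementary
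lemmas, neither of which involves $g$. Consistency depends only on orders of
magnitude, so it is enough to bound the log likelihood of the full model in
terms of the distance from the true parameter. That one bound serves all
submodels and all priors. The second lemma is needed only for the closed form
Bayes factors, and takes one line when the link is canonical.

Several of the devices have earlier sources. \citet{Spokoiny2012} brackets a
log likelihood between quadratics, and \citet{BhattacharyaPati2020} integrate
such brackets to bound marginal likelihoods. Our treatment of distant
parameter values is in the spirit of \citet{Wald1949}, the uniform bound
\eqref{eq:unif} is Kolmogorov's chaining argument, and the covariance between
noise and fit used in Lemma~\ref{lem:J} is the one behind the covariance
penalties of \citet{Efron2004}.

Sections~\ref{sec:glm} and~\ref{sec:mix} describe the models and priors.
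Section~\ref{sec:cons} states the theorem and the bound behind it, and
Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains the assumptions
and all proofs.

\section{$g$-Priors in Generalized Linear Models}\label{sec:glm}

Let $Y_1,\dots,Y_n$ be independent, with densities
\[
p(Y_i\mid\gamma)=\exp\bigl[w_i\{Y_i\theta_i-\psi(\theta_i)\}+c_i(Y_i)\bigr],
\qquad \theta_i=\theta(z_i^T\gamma).
\]
Here $z_i=(1,x_i^T)^T$ holds the predictors,
$\gamma=(\alpha,\beta^T)^T\in\R^{p+1}$, and the known weights $w_i$ absorb the
dispersion. The link is canonical when $\theta(\cdot)$ is the identity. A model
$\M$ leaves $\alpha$ and a subvector $\beta_\M$ of length $p_\M$ free, and sets
the other coefficients to zero. The true parameter is
$\gamma^*=(\alpha^*,\beta^{*T})^T$, the true model $\MT$ is the support of
$\beta^*$, and $\Mnull$ has the intercept only. The notation $\M\supset\MT$
allows equality.

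Write $\hat\gamma_\M$ for the MLE under $\M$, and consider the negative Hessian
of the log likelihood of $\M$ at this point. Let $\J(\hat\alpha_\M)$ be its
intercept entry, and $\J(\hat\beta_\M)$ the Schur complement of that entry. The
prior of \citet{LiClyde2018} is
\begin{equation}\label{eq:prior}
p(\alpha)\propto1,\qquad
\beta_\M\mid g,\M\sim \mathrm N\bigl(0,\;g\,\J(\hat\beta_\M)^{-1}\bigr),
\end{equation}
with marginal likelihood
\begin{equation}\label{eq:exact}
p(\Y\mid\M,g)=\iint p(\Y\mid\gamma)\,d\alpha\;p(d\beta_\M\mid g,\M).
\end{equation}
Centering the predictors only translates $\alpha$, so it does not affect
\eqref{eq:exact}. Put $u=1/(1+g)$ and
$Q_\M=\hat\beta_\M^T\J(\hat\beta_\M)\hat\beta_\M$. The closed form criteria of
Li and Clyde replace \eqref{eq:exact}, up to a common constant, by its
integrated Laplace approximation
\begin{equation}\label{eq:approx}
p(\Y\mid\hat\gamma_\M)\,\J(\hat\alpha_\M)^{-1/2}\,u^{p_\M/2}e^{-uQ_\M/2}.
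\end{equation}
From now on $p(\Y\mid\M,g)$ stands for either \eqref{eq:exact} or
\eqref{eq:approx}. We treat both, and do not assume that they are close.

\section{Mixtures of $g$-Priors}\label{sec:mix}

The marginal likelihood $p(\Y\mid\M)$ is obtained by averaging or maximizing
over $g$. We distinguish three cases.

\begin{description}[leftmargin=*]
\item[\emph{Scaled priors.}] We call a prior \emph{scaled} if, under each model,
$g/n$ converges in distribution to a variable with values in $(0,\infty)$. The
robust prior, with the default hyper parameters of \citet{Bayarri2012}, is
scaled because
\[
1+g=\frac{n+1}{(p_\M+1)W},\qquad W\sim\text{Beta}(1/2,1).
\]
So is the intrinsic prior, for which $g=n/\{(p_\M+1)W\}$ with
$W\sim\text{Beta}(1/2,1/2)$. The hyper-$g/n$, Zellner--Siow, and unit
information priors are further examples.

\item[\emph{Confluent hypergeometric (CH) prior.}] The density of $u$ is
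proportional to
\[
u^{a/2-1}(1-u)^{b/2-1}e^{-su/2},\qquad 0<u<1,
\]
with $a>0$ fixed. The parameters $b\ge b_0>0$ and $s\ge s_0>-\infty$ may vary
with $n$ and with the model, provided that $1+b+\max(s,0)\asymp r_n$ for a
common sequence $r_n=O(n)$. Li and Clyde consider fixed $b$ and $s$, where
$r_n=1$, and $b$ or $s$ of exact order $n$, where $r_n=n$. They write the latter
case as ``$b=O(n)$ or $s=O(n)$''.

\item[\emph{Local empirical Bayes (EB).}] Here
$p(\Y\mid\M)=\sup_{g\ge0}p(\Y\mid\M,g)$.
\end{description}

\section{Model Selection Consistency}\label{sec:cons}

Selection is \emph{consistent} if
$\BF_{\MT:\M}=p(\Y\mid\MT)/p(\Y\mid\M)\to\infty$ in probability for every
$\M\ne\MT$. With $p\ge1$ fixed and bounded prior odds, this says that the
posterior probability of $\MT$ tends to one. The regularity conditions are
listed in Appendix~\ref{app:assume}.

\begin{theorem}\label{thm}
The following hold for both the exact and the closed form Bayes factors.
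\begin{enumerate}[label=(\arabic*)]
\item If $\MT\ne\Mnull$, selection is consistent under every scaled prior
(in particular the robust and intrinsic priors), under the CH prior, and under
local EB.
\item If $\MT=\Mnull$, selection is consistent under every scaled prior. It is
consistent under the CH prior if and only if $r_n\to\infty$. It is not
consistent under local EB.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{LiClyde2018}. The data enter its proof only
through the next bound. Put
\[
m_\M(u)=\sqrt n\,\frac{p(\Y\mid\M,g)}{p(\Y\mid\gamma^*)},
\qquad \lambda=n\|\beta^*\|^2 .
\]

\begin{proposition}\label{prop}
There are constants $c,C>0$ and a random variable $1\le\xi=O_P(1)$ such that,
with probability tending to one, the following hold for all $u\in(0,1]$.
\begin{enumerate}[label=(\arabic*)]
\item If $\M\not\supset\MT$, then $m_\M(u)\le e^{-cn}$.
\item If $\M\supset\MT$, then
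\[
\xi^{-1}u^{p_\M/2}e^{-C\lambda u}-e^{-cn}\;\le\; m_\M(u)\;\le\;
\xi\,u^{p_\M/2}e^{-c\lambda u}+e^{-cn}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Being uniform in $u$, these
inequalities can be averaged or maximized. The treatment of $g$ therefore
matters only through the deterministic function
\begin{equation}\label{eq:I}
I_\M(x)=\E\bigl(u^{p_\M/2}e^{-xu}\bigr),
\end{equation}
where the expectation is over the prior, and is replaced by a supremum over
$u\in(0,1]$ for local EB. Theorem~\ref{thm} can then be read from
Table~\ref{tab}, as we verify in Appendix~\ref{app:thm}.

\begin{table}[ht]
\centering
\caption{Order of $I_\M(x)$ for a model with $p_\M\ge1$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & $x\asymp n$ \ ($\MT\ne\Mnull$) & $x=0$ \ ($\MT=\Mnull$)\\
\hline
Scaled   & $n^{-p_\M/2}$                & $o(1)$\\
CH       & $(r_n/n)^{a/2}\,n^{-p_\M/2}$ & $r_n^{-p_\M/2}$\\
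Local EB & $n^{-p_\M/2}$                & $1$\\
\hline
\end{tabular}
\end{table}

The table remains valid if $a=a_\M$ depends on the model, a possibility that Li
and Clyde mention after their theorem. Nothing changes when $r_n\asymp n$. When
$r_n$ is bounded and $\MT\ne\Mnull$, a proviso is needed: consistency holds
exactly when $a_\M+p_\M>a_\MT+p_\MT$ for every $\M$ that strictly contains $\MT$.

\section{Conclusion}\label{sec:concl}

Models that omit a true predictor lose by an exponential factor. Among the
other models, each superfluous predictor costs a factor of order $n^{1/2}$,
unless the null model is true. In that case the whole penalty must come from
the prior on $g$. As in the original theorem, the dimension is fixed and the
dispersion is known. The argument gives the orders of the Bayes factors among
models containing $\MT$, but not their limiting distributions.

\appendix
\section{Assumptions and Proofs}\label{app}

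Throughout, $c$ and $C$ are positive constants that may change from line to
line. They do not depend on $n$, $i$, $\gamma$, $u$, or the data. ``With high
probability'' means with probability tending to one.

\subsection{Regularity Conditions}\label{app:assume}

\begin{description}[leftmargin=*]
\item[(A1) Family and link.] The canonical parameter ranges over an open
interval $\Theta$ on which $\psi''>0$. The function $\theta:\R\to\Theta$ is
$C^3$ and $\theta'$ does not vanish. The weights satisfy $c\le w_i\le C$.
\item[(A2) Design.] Both $p$ and $\gamma^*$ are fixed, $\|z_i\|\le C$, and the
smallest eigenvalue of $\sum_iz_iz_i^T$ is at least $cn$ for large $n$.
\item[(A3) MLEs.] With high probability, every model has a unique finite MLE,
and the normal prior in \eqref{eq:prior} is well defined.
\item[(A4) Flat prior.] The integral \eqref{eq:exact} for $\Mnull$ is finite for
at least one data set, of any size.
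\end{description}

These are the conditions of \citet[Appendix~A.1]{LiClyde2018}, with three
points made explicit. First, $\theta'\ne0$ is how they use strict monotonicity
of the link in proving their Lemma~1. Second, the eigenvalue bound includes the
intercept, which amounts to imposing it on the centered predictors. The theorem
is false otherwise: with normal responses and the single predictor
$(0,1,\dots,1)^T$, the information about $\beta$ stays bounded. Third, without
(A4) no exact Bayes factor against $\Mnull$ is defined. For the closed form
\eqref{eq:approx} we use (A4) only to confine the MLEs to a fixed ball, so
there it may be replaced by their premise that the MLEs converge under every
model.

Changing the sign of $\gamma$ if necessary, we take $\theta'>0$.

\subsection{Asymptotic Behavior of the Log Likelihood}

Let $\theta_i^*=\theta(z_i^T\gamma^*)$, $\mu_i=\E Y_i$, and
$\epsilon_i=w_i(Y_i-\mu_i)$. The cumulant generating function of $\epsilon_i$ is
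$\Lambda_i(t)=w_i\{\psi(\theta_i^*+t)-\psi(\theta_i^*)-t\mu_i\}$. With
$t_i(\gamma)=\theta(z_i^T\gamma)-\theta_i^*$, the log likelihood ratio is
\[
L(\gamma)=\log\frac{p(\Y\mid\gamma)}{p(\Y\mid\gamma^*)}=S(\gamma)-D(\gamma),
\qquad S=\sum_i\epsilon_it_i,\quad D=\sum_i\Lambda_i(t_i).
\]
The $\theta_i^*$ lie in a compact subset of $\Theta$. Hence each moment of
$\epsilon_i$ is bounded uniformly in $i$, and its variance is bounded below.
H\"older's inequality gives $\E\epsilon_i^+=\E\epsilon_i^-\ge c$, and then
$P(\epsilon_i>0)\ge c$ and $P(\epsilon_i<0)\ge c$.

We use one standard uniform bound. Let $f_i$ be a function on a fixed cube in
$\R^{p+1}$ that depends on the data only through $\epsilon_i$, with supremum norm
and Lipschitz constant at most $C(1+|\epsilon_i|)$. Then $G=\sum_i(f_i-\E f_i)$
satisfies
\begin{equation}\label{eq:unif}
\E\sup|G|\le C\sqrt n .
\end{equation}
To see this, fix an even $q>p+1$. Expanding $q$th powers bounds the $L^q$ norms
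of $G(\gamma)$ and $G(\gamma)-G(\gamma')$ by $C\sqrt n$ and
$C\sqrt n\|\gamma-\gamma'\|$. The largest increment between neighbors in the
$j$th dyadic grid thus has mean at most $C\sqrt n\,2^{j(p+1)/q-j}$, and summing
over $j$ gives \eqref{eq:unif}. The bound applies to $S$ and to its first and
second derivatives.

\begin{lemma}\label{lem:L}
Write $\rho=\|\gamma-\gamma^*\|$. There are a constant $R>1+\|\gamma^*\|$ and a
random variable $0\le\zeta=O_P(1)$ such that, with high probability:
\begin{enumerate}[label=(\arabic*)]
\item $L(\gamma)\le-cn\log\rho$ for $\rho\ge R$, and the MLEs of all models lie
in the ball $\rho\le R$;
\item $-\zeta-Cn\rho^2\le L(\gamma)\le\zeta-cn\rho^2$ for $\rho\le R$;
\item if $\M\supset\MT$, then $n\|\hat\gamma_\M-\gamma^*\|^2\le C\zeta$, and
$\J(\hat\alpha_\M)$ and the eigenvalues of $\J(\hat\beta_\M)$ lie in $[cn,Cn]$.
\end{enumerate}
\end{lemma}

\begin{proof}
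(1) Let $l(y,\eta)=y\theta(\eta)-\psi(\theta(\eta))$. By (A4), the function
$e^{wl(\bar y,\cdot)}$ is integrable, where $w$ and $\bar y$ are the total weight
and weighted mean of some fixed data set. It is also continuous and unimodal,
so it is at most $C/(1+|\eta|)$. For a small fixed $\delta>0$ we can write
$\mu_i=\delta\bar y+(1-\delta)\mu_i'$ with all $\mu_i'$ in a compact subset of the
open interval $\psi'(\Theta)$, so that $l(\mu_i',\cdot)\le C$. As $l$ is affine in
$y$, it follows that $l(\mu_i,\eta)\le C-c\log(1+|\eta|)$. Therefore
\begin{equation}\label{eq:growth}
\Lambda_i(t_i)=w_i\{l(\mu_i,z_i^T\gamma^*)-l(\mu_i,z_i^T\gamma)\}
\ge c\log|z_i^T(\gamma-\gamma^*)|-C.
\end{equation}

Next we show that, in every direction, a fixed fraction of the observations
pull back toward $\gamma^*$. Put
$f_i(v)=\{-\operatorname{sign}(\epsilon_i)\,z_i^Tv\}^+$. For unit vectors $v$ we
have $\E f_i(v)\ge c|z_i^Tv|\ge c(z_i^Tv)^2$. By (A2) and \eqref{eq:unif}, with
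high probability $\sum_if_i(v)\ge cn$ for all such $v$. The $f_i(v)$ are bounded,
so at least $c_1n$ of them exceed $c_1$, for a constant $c_1>0$.

Take $v=(\gamma-\gamma^*)/\rho$. Each of these indices has $\epsilon_it_i\le0$ and
$|z_i^T(\gamma-\gamma^*)|\ge c_1\rho$, so by \eqref{eq:growth} it contributes at
most $C-c\log\rho$ to $L(\gamma)$. Any other index contributes at most
$U_i=\sup_t\{\epsilon_it-\Lambda_i(t)\}\ge0$. Chernoff's bound on the two tails of
$\epsilon_i$ gives $P(U_i>x)\le2e^{-x}$, so $\sum_iU_i\le3n$ with high
probability by Chebyshev's inequality. Thus
\[
L(\gamma)\le Cn-cn\log\rho\qquad\text{whenever }\rho\ge1 .
\]
On the other hand every model contains $\gamma=0$, so
$L(\hat\gamma_\M)\ge L(0)\ge-Cn$ with high probability. Both claims follow on
taking $R$ large.

(2) On the ball $\rho\le R$, (A1) gives
$\Lambda_i(t_i)\asymp t_i^2\asymp\{z_i^T(\gamma-\gamma^*)\}^2$, so
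$D\asymp n\rho^2$ by (A2). By \eqref{eq:unif}, uniformly on the ball,
\[
|S|\le\rho\sup\|\nabla S\|=O_P(\sqrt n)\,\rho\le O_P(1)+D/2 .
\]

(3) The first claim follows from (2), since $L(\hat\gamma_\M)\ge L(\gamma^*)=0$.
On the ball, the third derivatives of $D$ are $O(n)$, and
$\sup\|\nabla^2S\|=O_P(\sqrt n)$ by \eqref{eq:unif}. Hence
\[
-\nabla^2L(\hat\gamma_\M)
=\sum_iw_i\psi''(\theta_i^*)\,\theta'(z_i^T\gamma^*)^2z_iz_i^T+O_P(\sqrt n),
\]
whose eigenvalues lie in $[cn,Cn]$ with high probability. Principal submatrices
and their Schur complements inherit these bounds.
\end{proof}

\subsection{Observed Information in Misspecified Models}

The closed form \eqref{eq:approx} contains the factor
$\J(\hat\alpha_\M)^{-1/2}$, which must also be bounded when
$\M\not\supset\MT$. The exact Bayes factors do not require this step.

\begin{lemma}\label{lem:J}
For every model $\M$, with high probability $\J(\hat\alpha_\M)>1$.
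\end{lemma}

\begin{proof}
For a canonical link,
$\J(\hat\alpha_\M)=\sum_iw_i\psi''(z_i^T\hat\gamma_\M)\ge cn$ by
Lemma~\ref{lem:L}(1). For a general link, we show that a flat maximum would make
the fit too sensitive to single observations.

Let $K$ be the set of parameters of $\M$ with $\rho\le R+1$. Let $F=\max_KL$,
attained at a measurably chosen $\tilde\gamma$, and let
$F_i=\max_K(L-\epsilon_it_i)$. Now $F$ is a convex function of $\epsilon_i$, and
$F_i$ is its value at $\epsilon_i=0$, so $\E F_i\le\E F$ by Jensen's inequality.
The variables $B_i=F_i-F+\epsilon_it_i(\tilde\gamma)$ are nonnegative, and
\eqref{eq:unif} gives
\begin{equation}\label{eq:B}
\E\sum_iB_i\le\E S(\tilde\gamma)\le C\sqrt n .
\end{equation}

Let $A$ be the event that $\J(\hat\alpha_\M)\le1$, that the MLE is unique and
lies in the ball $\rho\le R$, and that $cn\le\sum_i|\epsilon_i|\le Cn$. The last
two requirements hold with high probability, so it suffices to prove
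$P(A)\to0$. On $A$ we have $\tilde\gamma=\hat\gamma_\M$. Let $\gamma_\tau$ be
$\hat\gamma_\M$ with $\tau$ added to its intercept, and put
$h(\tau)=L(\gamma_\tau)-F\le0$. By (A1), the functions $h'''/n$ on $[-1,1]$ are
equicontinuous over all $n$ and all data in $A$. Fix $x>0$ and take
$\tau=x/\sqrt n$. The odd terms of Taylor's formula cancel in $h(\tau)+h(-\tau)$,
so uniformly on $A$,
\[
h(\pm\tau)\ge h(\tau)+h(-\tau)=-\J(\hat\alpha_\M)\tau^2+o(n\tau^3)\ge-o(n^{-1/2}).
\]
Choosing the sign opposite to that of $\epsilon_i$,
\[
B_i\ge h(\pm\tau)-\epsilon_i\{t_i(\gamma_{\pm\tau})-t_i(\hat\gamma_\M)\}
\ge c|\epsilon_i|\tau-o(n^{-1/2}).
\]
Hence $\sum_iB_i\ge\{cx-o(1)\}\sqrt n$ on $A$, with $c$ independent of $x$. By
\eqref{eq:B}, $\limsup P(A)\le C/x$, and $x$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

\begin{proof}
If $\M\not\supset\MT$, every parameter of $\M$ satisfies
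\begin{equation}\label{eq:sep}
\|\beta-\beta^*\|\ge\min_{j\in\MT}|\beta_j^*|>0 .
\end{equation}

\emph{Closed form.} Here
\[
m_\M(u)=e^{L(\hat\gamma_\M)}\{n/\J(\hat\alpha_\M)\}^{1/2}\,u^{p_\M/2}e^{-uQ_\M/2}.
\]
If $\M\not\supset\MT$, then $L(\hat\gamma_\M)\le\zeta-cn$ by \eqref{eq:sep} and
Lemma~\ref{lem:L}. Also $\J(\hat\alpha_\M)>1$ by Lemma~\ref{lem:J}, and
$Q_\M\ge0$ because the Hessian at a maximum is negative semidefinite. This
gives (1). If $\M\supset\MT$, Lemma~\ref{lem:L} gives
$0\le L(\hat\gamma_\M)\le\zeta$, $\J(\hat\alpha_\M)\asymp n$,
$Q_\M\asymp n\|\hat\beta_\M\|^2$, and
\[
\lambda/2-C\zeta\le n\|\hat\beta_\M\|^2\le2\lambda+C\zeta .
\]
Since $u\le1$, this gives (2).

\emph{Exact.} Put $T(\alpha)=\max(R,|\alpha-\alpha^*|)^{-cn}$. By
Lemma~\ref{lem:L}, in which we may take $C\ge c$,
\[
e^{-\zeta-Cn\rho^2}-T(\alpha)\le e^{L(\gamma)}\le e^{\zeta-cn\rho^2}+T(\alpha)
\qquad\text{for all }\gamma .
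\]
Integrate as in \eqref{eq:exact}. The prior on $\beta_\M$ has total mass one, so
$T$ contributes $\int T\,d\alpha\le4R^{1-cn}$ for large $n$, which is
exponentially small whatever $g$ is. Now (1) follows from \eqref{eq:sep}. If
$\M\supset\MT$, then for $\kappa\in\{c,C\}$ the remaining integral is Gaussian:
\[
\sqrt n\iint e^{-\kappa n\rho^2}\,d\alpha\;p(d\beta_\M\mid g,\M)
=\sqrt{\pi/\kappa}\;|\Sigma|^{-1/2}
\exp\bigl(-\kappa n\,\beta_\M^{*T}\Sigma^{-1}\beta_\M^*\bigr),
\]
where $\Sigma=\mathbf I+2\kappa ng\,\J(\hat\beta_\M)^{-1}$. By
Lemma~\ref{lem:L}(3), the eigenvalues of $\Sigma$ are of order $1+g=1/u$,
uniformly in $g\ge0$. This gives (2).
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

\begin{proof}
We first verify Table~\ref{tab}. Write $k=p_\M\ge1$.

\emph{Scaled priors and local EB.} Let $x\asymp n$. The function
$u^{k/2}e^{-xu}=x^{-k/2}(xu)^{k/2}e^{-xu}$ is at most $Cn^{-k/2}$ everywhere. It
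is at least $cn^{-k/2}$ while $nu$ stays in a fixed compact subset of
$(0,\infty)$, and a scaled prior gives some such set probability at least $1/2$
for large $n$. So $I_\M(x)\asymp n^{-k/2}$ in both cases. For local EB,
$I_\M(0)=1$. For a scaled prior, $u\le1$ and $u\to0$ in probability, so
$I_\M(0)\to0$.

\emph{CH prior.} Replacing a negative $s$ by zero changes the density by a
factor bounded above and below, so assume $s\ge0$. Let $r=1+b+s$ and
$\phi(u)=(1-u)^{b/2-1}e^{-su/2}$. On $(0,1/2]$, the inequalities
$e^{-2u}\le1-u\le e^{-u}$ give $e^{-ru}\le\phi(u)\le3e^{-ru/2}$. On $(1/2,1)$ we
have $\phi(u)\le Ce^{-r/4}(1-u)^{b_0/2-1}$. Rescaling $u$ by $r$ shows that
\[
Z(a,b,s)=\int_0^1u^{a/2-1}\phi(u)\,du\asymp r^{-a/2},
\]
uniformly in $b\ge b_0$ and $s\ge0$. Both CH entries follow, since $r\asymp r_n=O(n)$ and
\[
I_\M(x)=\frac{Z(a+k,b,s+2x)}{Z(a,b,s)}\asymp r^{a/2}(r+x)^{-(a+k)/2}.
\]

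Now average or maximize Proposition~\ref{prop} over $u$, and write
$m_\M=\sqrt n\,p(\Y\mid\M)/p(\Y\mid\gamma^*)$. With high probability,
$m_\M\le e^{-cn}$ for $\M\not\supset\MT$, while
\begin{equation}\label{eq:final}
\xi^{-1}I_\M(C\lambda)-e^{-cn}\le m_\M\le\xi I_\M(c\lambda)+e^{-cn}
\qquad\text{for }\M\supset\MT .
\end{equation}

Suppose $\MT\ne\Mnull$, so that $\lambda\asymp n$. Every entry of Table~\ref{tab}
for $x\asymp n$ is bounded below by a power of $n$, so the terms $e^{-cn}$ in
\eqref{eq:final} are negligible. Thus $\BF_{\MT:\M}=m_\MT/m_\M$ grows at least
exponentially when $\M\not\supset\MT$, and has exact order
$n^{(p_\M-p_\MT)/2}$ in probability when $\M\supset\MT$. This proves (1).

Suppose $\MT=\Mnull$. Then $\lambda=0$, every model contains $\MT$, and
$I_\Mnull(0)=1$. By \eqref{eq:final}, $\BF_{\Mnull:\M}\to\infty$ in probability if
and only if $I_\M(0)\to0$. The last column of Table~\ref{tab} now gives (2).
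\end{proof}

\end{document}
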